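# How unlikely is a wrong principal component? Exact error exponents for distributions supported in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast can the probability of misplacing an eigenvector of the covariance fall with the number of samples, when the data lie in a Euclidean ball? For the leading eigenvector and any error angle up to $\pi/4$, we prove a lower bound that binds every estimator, and we construct an estimator that attains its exponent in every dimension. We also find the exact worst-case exponent of the principal eigenspaces of the sample covariance. It is strictly smaller at every angle below $\pi/4$, and the ratio of the two exponents is unbounded. All probability bounds are non-asymptotic and independent of the dimension.

## 1 Introduction

Boundedness is often the only property of a distribution that can be taken for granted, as with pixel intensities or the features of a bounded kernel. It is therefore natural to ask what it implies about principal components computed from $m$ samples.

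Loukas [11] showed that the inner product between a sample eigenvector $\widetilde u_i$ and an actual eigenvector $u_j$ is controlled by the distance between their eigenvalues. For data in a ball of radius $r$, and under a condition on the sample eigenvalue, Theorem 4.3 of [11] bounds $\mathbf P(|\langle \widetilde u_i,u_j\rangle|\ge t)$ by an exponential in $m$. When $\lambda_i=a>b=\lambda_j$, its exponent is at most of order $t^2(a-b)^2/(r^2a)$. That paper closes by asking for tighter concentration estimates.

We determine how much tighter they can be. Suppose that $\lambda_1\ge a$ and $\lambda_2\le b$, where $a+b\le r^2$, and that $u_1$ must be found within an angle $\theta\le\pi/4$. We prove that the smallest worst-case failure probability of any estimator is $e^{-mI+O(\sqrt m)}$, uniformly in the dimension, where

$$
I=-\log\left(1-\frac{a+b}{r^2}\left[1-\Big(1+\frac{(a-b)^2\sin^2 2\theta}{4ab}\Big)^{-1/2}\right]\right). \tag{1}
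$$

At small angles, this exceeds the exponent of [11] by a factor of order at least $a/b$. The sample eigenvector does not attain (1). We compute its exact exponent as well, and show that it can be smaller by a factor of order $\sqrt{a/b}/\log(a/b)$.

The lower bound uses two planar distributions. The main work is to show that no configuration in higher dimension is harder. Tests between pairs of distributions confine the eigenvector to a set of diameter $2\theta$. In high dimension such a set can have radius close to $\sqrt2\,\theta$, which would cost half of the exponent at small angles. We avoid this loss by testing any number of directions jointly.

To our knowledge, neither exponent was known. The usual bounds for bounded data combine the Davis–Kahan theorem [6] with concentration in Hilbert space [16] or with the matrix Bernstein inequality [14]. They give exponents of order $t^2(a-b)^2/r^4$ and $t^2(a-b)^2/(r^2\lambda_1)$, respectively. For Gaussian models, there are minimax rates [4], efficient estimators [9] and large deviation principles [3]. For the mean of a heavy-tailed variable, Catoni [5] showed that the sample mean has suboptimal deviations and obtained sharp constants using logarithms of quadratics. Gupta, Hopkins and Price [8] studied the corresponding loss from diameter to radius for multivariate means.

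Our arguments also borrow from matrix analysis. The two planar distributions form a "reverse test" in the sense of Matsumoto [12], and the exponent of the sample eigenvectors comes from minimizing the Belavkin–Staszewski entropy [1]. Lemma 3.2 is a tangent inequality for the relative operator entropy [7], and the way we average it was suggested by the Karcher mean [10]. We prove directly what we need from these works.

## 2 Problem statement and main results

Let $x\in\mathbb R^n$ be a centered random vector with covariance $C$, and let $x_1,\dots,x_m$ be independent copies. As in the proofs of [11], the mean is known and

$$\widetilde C=\frac1m\sum_{p=1}^m x_px_p^\top .$$

The eigenpairs $(\lambda_i,u_i)$ of $C$ and $(\widetilde\lambda_i,\widetilde u_i)$ of $\widetilde C$ are listed by decreasing eigenvalue. We assume $\|x\|\le1$. For a general radius, divide $a$ and $b$ by $r^2$.

Fix $0<b<a$ with $a+b\le1$, an angle $0<\theta\le\pi/4$, and $t=\sin\theta$. Let $\mathcal P_d$ be the family of distributions as above with $\lambda_d\ge a$ and $\lambda_{d+1}\le b$. Angles are measured between lines. The letter $K$ denotes constants that depend only on $a$, $b$ and $\theta$.

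**Problem 1.** *What is the largest $E$ such that an error of at least $\theta$ has probability at most $e^{-mE+o(m)}$ throughout the family?*

Define $\tau>0$ and an increasing function $\Gamma$ by

$$
\sinh\tau=\frac{(a-b)\sin2\theta}{2\sqrt{ab}},\qquad \Gamma(y)=-\log\big(1-(a+b)(1-e^{-y})\big). \tag{2}
$$

Then (1) reads $I=\Gamma(\log\cosh\tau)$. We also write

$$\Delta(\theta)=1-e^{-I}=(a+b)(1-1/\cosh\tau).$$

This quantity increases with $\theta$, up to $\Delta(\pi/4)=(\sqrt a-\sqrt b)^2$.

### 2.1 Arbitrary estimators

Our main result solves Problem 1 for the best estimator $\widehat u$ of the leading eigenvector.

**Theorem 5.1.** *For all $n\ge2$ and $m\ge1$,*

$$
\sqrt{\frac{b}{8am}}\;e^{-mI}\;\le\;\inf_{\widehat u}\,\sup_{\mathcal P_1}\;\mathbf P\big(\angle(\widehat u,u_1)\ge\theta\big)\;\le\; e^{-mI+K\sqrt m}.
$$

The number of samples needed for failure probability $\delta\to0$ is thus $\log(1/\delta)/I+O(\sqrt{\log(1/\delta)})$, whatever the dimension.

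### 2.2 Sample eigenvectors

Let $\ell_d$ be the operator norm of the matrix $(\langle\widetilde u_i,u_j\rangle)_{i\le d<j}$. It is the sine of the largest angle between the sample and actual principal eigenspaces of dimension $d$.

Put $\rho=(a-b)/(a+b)$ and, for $|\omega|<\pi/2$,

$$
\pi_\omega=\frac{\rho\sin(2\theta+\omega)}{\sqrt{1-\rho^2\cos^2(2\theta+\omega)}},\qquad
\chi_\omega=\frac{\rho\cos(2\theta+\omega)\tan\omega}{\sqrt{1-\rho^2\cos^2(2\theta+\omega)}}.
$$

Let $\mathrm{kl}(\chi,\pi)$ be the relative entropy between the laws on $\{-1,1\}$ with means $\chi$ and $\pi$, and set

$$
J_0=\min_{\omega:\,|\chi_\omega|\le1}\mathrm{kl}(\chi_\omega,\pi_\omega),\qquad J=\Gamma(J_0). \tag{3}
$$

The minimum is over a compact set. Since $\chi_0=0$ and $\pi_0=\tanh\tau$, we have $J_0\le\log\cosh\tau$ and $J\le I$.

**Theorem 4.1.** *For all $n>d$ and $m\ge1$, every distribution in $\mathcal P_d$ satisfies*

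$$\mathbf P(\ell_d\ge t)\le e^{-mJ+K\sqrt m}.$$

*If $da+b\le1$, some distribution in $\mathcal P_d$ satisfies $\mathbf P(\ell_d\ge t)\ge(m+1)^{-K}e^{-mJ}$ for all $m$.*

For $n=2$ we have $\ell_1=|\langle\widetilde u_1,u_2\rangle|$. Hence no general bound on a single inner product in terms of $a$, $b$ and $t$ can have an exponent above $J$. Up to an absolute constant, this limit is reached even when other eigenvalues lie between the two.

**Theorem 4.2.** *Let*

$$H=\min\Big\{\frac{(a-b)^2}{a},\; t(a-b)\log\Big(1+\frac{t(a-b)}b\Big)\Big\}.$$

*Whenever $\lambda_i\ge a$ and $\lambda_j\le b$,*

$$\mathbf P(|\langle\widetilde u_i,u_j\rangle|\ge t)\le e^{-mH/8+K\sqrt m}.$$

*If $a+b\le1/2$, then $H/8\le J\le c_1H$ for an absolute constant $c_1$.*

Neither theorem assumes anything about the sample eigenvalues. The two exponents compare as follows.

**Corollary 5.1.**

1. *$J<I$ for every $\theta<\pi/4$, and $J=I$ at $\theta=\pi/4$.*
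2. *As $\theta\to0$, both are asymptotic to $(a+b)(a-b)^2\theta^2/(2ab)$.*
3. *If $a+b\le1/2$, $a\ge4b$ and $t=\sqrt{b/a}$, then $I/J\ge c_2\sqrt{a/b}/\log(a/b)$ for an absolute constant $c_2>0$.*

## 3 Deterministic arguments

Section 3.1 contains one fact about angles and one scalar inequality. Section 3.2 turns the latter into a joint test of many directions.

### 3.1 Basic observations

The first observation is a form of the $\tan2\theta$ theorem [6]. Let $\Pi$ be the projector onto $\mathrm{span}(u_1,\dots,u_d)$. To unit vectors $v\in\operatorname{ran}\Pi$ and $v'\in\ker\Pi$ we attach the rotated pair

$$
e=\cos\theta\,v-\sin\theta\,v',\qquad f=\sin\theta\,v+\cos\theta\,v'. \tag{4}
$$

**Lemma 3.1.** *If $\lambda_d>\lambda_{d+1}$ and $\ell_d\ge t$, then $e^\top\widetilde Cf\le0$ for some pair (4).*

*Proof.* Suppose otherwise. Then every matrix $S$ on the segment from $C$ to $\widetilde C$ has $e^\top Sf>0$ for all pairs. Averaging over $\pm v'$ gives $v^\top Sv>v'^\top Sv'$, so $\lambda_d(S)>\lambda_{d+1}(S)$ by the Courant–Fischer theorem. The projector $\Pi_S$ onto the first $d$ eigenvectors of $S$ is therefore continuous along the segment, and $\|(\mathrm{Id}-\Pi)\Pi_S\|=t$ for some $S$.

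Choose a unit vector $e\in\operatorname{ran}\Pi_S$ with $\Pi_S(\mathrm{Id}-\Pi)e=t^2e$, and write it as in (4). Then $\Pi_Sv=\cos\theta\,e$ and $\Pi_Sv'=-\sin\theta\,e$. Hence $\Pi_Sf=0$ and $e^\top Sf=0$, a contradiction. ∎

For the second observation, $\tau>0$ is arbitrary. Set

$$
A=\tfrac12\Big(\cosh\tau+\frac{\tau}{\sinh\tau}\Big),\qquad B=\tfrac12\Big(\cosh\tau-\frac{\tau}{\sinh\tau}\Big),\qquad \kappa=\tfrac12(\tau\coth\tau-1).
$$

Then $1\le A\le\cosh\tau$ and $B,\kappa>0$. Define the quadratic forms

$$
M(y,z)=Ay^2-(\sinh\tau)yz+Bz^2,\qquad W(y,z)=(1+\kappa)y^2-\tau yz-\kappa z^2 .
$$

The form $M$ is positive definite, because $4AB-\sinh^2\tau=1-\tau^2/\sinh^2\tau>0$.

**Lemma 3.2.** *For all real $y,z$ and all $X>0$,*

$$y^2\log X\le X\,M(y,z)-W(y,z).$$

*Proof.* The case $y=0$ is immediate, so by homogeneity let $y=1$. Since $\log X\le XM-1-\log M$, it suffices to prove that

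$$h(z)=\log M(1,z)+\tau z-\kappa(1-z^2)\ge0 .$$

We have $M(1,\pm1)=e^{\mp\tau}$, so $h(\pm1)=0$. Moreover,

$$h'(\pm1)=\pm\Big(1-\frac{\tau e^{\pm\tau}}{\sinh\tau}\Big)+\tau\pm(\tau\coth\tau-1)=0 .$$

Rolle's theorem gives a third zero of $h'$ in $(-1,1)$. The function $M(1,z)h'(z)$ is a cubic with leading coefficient $2\kappa B>0$, so $h'$ has the sign pattern $-,+,-,+$. The minimum of $h$ is therefore attained at $\pm1$. ∎

### 3.2 Testing many directions at once

For a unit vector $v$, let $\mathcal C(v)$ be the set of positive semidefinite matrices that have $v$ as an eigenvector with eigenvalue at least $a$, and all other eigenvalues at most $b$.

We will test a candidate $v$ with a positive function $1+x^\top Nx$ whose mean is small whenever $C\in\mathcal C(v)$. The next theorem shows that, if the candidates surround a direction at angle $\theta$, their tests cannot all be small at the same point.

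**Theorem 3.1.** *Let $e$ be a unit vector, let $q_k$ be finitely many unit vectors orthogonal to $e$, and let $w_k$ be probability weights with $\sum_kw_kq_k=0$. Put $v_k=\cos\theta\,e+\sin\theta\,q_k$. There are symmetric matrices $N_k$ such that:*

1. *$\prod_k(1+x^\top N_kx)^{w_k}\ge1$ whenever $\|x\|\le1$;*
2. *$\operatorname{tr}(N_kS)\le-\Delta(\theta)$ for all $S\in\mathcal C(v_k)$;*
3. *$\|N_k\|_F\le D$ and $N_k\succeq(\mu-1)\mathrm{Id}$, where $D$ and $\mu>0$ are continuous functions of $(a,b,\theta)$ alone.*

*Proof.* Take $\tau$ from (2), and define $\alpha\ge\beta>0$ by

$$
\alpha^2=\frac{a\cos^2\theta+b\sin^2\theta}{a+b},\qquad \beta^2=\frac{a\sin^2\theta+b\cos^2\theta}{a+b}.
$$

Then $\alpha^2+\beta^2=1$, and

$$
\cosh\tau=\frac{(a+b)\alpha\beta}{\sqrt{ab}},\qquad \tanh\tau=\frac{(a-b)\sin\theta\cos\theta}{(a+b)\alpha\beta}. \tag{5}
$$

Introduce

$$
\xi=\frac{\langle x,e\rangle}\alpha,\qquad z_k=\frac{\langle x,q_k\rangle}\beta,\qquad c_{kl}=\langle q_k,q_l\rangle,\qquad \eta=\frac{\kappa(\alpha^2-\beta^2)}{1+2\kappa}\in[0,\alpha^2).
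$$

On the unit ball, $R_k=1-\alpha^2\xi^2-\beta^2z_k^2$ is nonnegative. We define $N_k$ by $1+x^\top N_kx=M_k$, where

$$
M_k=(\alpha^2-\eta)\,M(\xi,z_k)+\beta^2M(z_k,\xi)+\eta\sum_lw_l\,M(z_l,c_{kl}\xi)+R_k. \tag{6}
$$

*Claim 3.* Viewed as a form in $x$, each copy of $M$ in (6) has Frobenius norm at most $e^\tau/\beta^2$. Their weights sum to one, so $D=e^\tau/\beta^2+2$ suffices. Put $\mu=\min\{1,\beta^2\lambda_{\min}(M)\}$. Then $M_k\ge\mu(1-R_k)+R_k\ge\mu$ on the unit ball.

*Claim 1.* Define $W_k$ by replacing $M$ with $W$ in (6), and put $V=\sum_lw_lz_l^2$. Apply Lemma 3.2 to each term, and add $R_k\log X\le XR_k-R_k$. This gives

$$
(1-\eta\xi^2+\eta V)\log X\le XM_k-W_k\qquad\text{for all }X>0. \tag{7}
$$

The factor on the left does not depend on $k$.

When we average $W_k$ over $k$, the mixed terms vanish, because $\sum_kw_kz_k=0$ and $\sum_kw_kc_{kl}=0$. Using $c_{kl}^2\le1$,

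$$
\begin{aligned}
\sum_kw_kW_k&\ge(\alpha^2-\eta)\big((1+\kappa)\xi^2-\kappa V\big)+(\beta^2+\eta)\big((1+\kappa)V-\kappa\xi^2\big)+1-\alpha^2\xi^2-\beta^2V\\
&=1+\big(\kappa(\alpha^2-\beta^2)-\eta(1+2\kappa)\big)(\xi^2-V)=1 .
\end{aligned}
$$

Now let $G=\prod_kM_k^{w_k}$, take $X=G/M_k$ in (7), and average over $k$. The left side averages to zero, so $G\ge\sum_kw_kW_k\ge1$.

*Claim 2.* We start with $S_*=b\,\mathrm{Id}+(a-b)v_kv_k^\top$. For a quadratic form $x^\top Nx$, write $[x^\top Nx]=\operatorname{tr}(NS_*)/(a+b)$. By (5),

$$
[\xi^2]=1,\qquad[\xi z_l]=c_{kl}\tanh\tau,\qquad[z_l^2]=c_{kl}^2+(1-c_{kl}^2)\frac{b}{(a+b)\beta^2}.
$$

The last fraction equals $(a+b)\alpha^2/(a\cosh^2\tau)$, which is at most $1/\cosh^2\tau$. Since $A+B-\sinh\tau\tanh\tau=1/\cosh\tau$, we obtain

$$
[M(\xi,z_k)]=[M(z_k,\xi)]=\frac1{\cosh\tau},\qquad
[M(z_l,c_{kl}\xi)]\le\frac{c_{kl}^2}{\cosh\tau}+\frac{(1-c_{kl}^2)A}{\cosh^2\tau}\le\frac1{\cosh\tau}.
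$$

Also $[R_k-1]=-1$. Hence $\operatorname{tr}(N_kS_*)\le-\Delta(\theta)$.

We next show that $x^\top N_kx\ge0$ for $x\perp v_k$. For such $x$ we have $\xi z_k\le0$, and the sum over $l$ in (6) is nonnegative. Therefore

$$
x^\top N_kx\ge\big((\alpha^2-\eta)A+\beta^2B-\alpha^2\big)\xi^2+\big((\alpha^2-\eta)B+\beta^2(A-1)\big)z_k^2 .
$$

The second coefficient is nonnegative. For fixed $\tau$, the first is an affine function of $\beta^2\in[0,\frac12]$. At $\beta^2=\frac12$ it equals $(\cosh\tau-1)/2\ge0$, and at $\beta^2=0$ it equals

$$
\frac{A(1+\kappa)}{1+2\kappa}-1=\frac14\Big(\cosh\tau+\frac1{\cosh\tau}+\frac{\sinh\tau}\tau+\frac\tau{\sinh\tau}\Big)-1\ge0 .
$$

Thus $N_k$ is nonnegative on $v_k^\perp$. As $\operatorname{tr}(N_kS_*)<0$, it follows that $v_k^\top N_kv_k<0$. Every $S\in\mathcal C(v_k)$ is obtained from $S_*$ by adding a nonnegative multiple of $v_kv_k^\top$ and subtracting a positive semidefinite matrix supported on $v_k^\perp$. Neither change increases $\operatorname{tr}(N_kS)$. ∎

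## 4 Spectral concentration

We now bring in the samples.

### 4.1 A Chernoff bound free of the dimension

A union bound over our tests would introduce the dimension. We use instead the regret bound for online gradient ascent [15], following the passage from regret to tail bounds in [13].

**Lemma 4.1.** *Let $\mathcal N$ be a compact convex subset of a Euclidean space, with diameter at most $D$. Let $\phi(N,x)$ be concave and differentiable in $N$, with gradient of norm at most $L$. If $\mathbf E\,e^{\phi(N,x)}\le F$ for all $N\in\mathcal N$, then for every real $y$,*

$$\mathbf P\Big(\max_{N\in\mathcal N}\sum_{p=1}^m\phi(N,x_p)\ge y\Big)\le F^me^{DL\sqrt m-y}.$$

*Proof.* Fix $N_1\in\mathcal N$ and $\epsilon=D/(L\sqrt m)$. Let $N_{p+1}$ be the projection of $N_p+\epsilon\nabla\phi(N_p,x_p)$ onto $\mathcal N$. For any $N\in\mathcal N$,

$$
\phi(N,x_p)-\phi(N_p,x_p)\le\langle\nabla\phi(N_p,x_p),N-N_p\rangle\le\frac{\|N-N_p\|^2-\|N-N_{p+1}\|^2}{2\epsilon}+\frac{\epsilon L^2}2 .
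$$

The right sides sum to at most $DL\sqrt m$. Since $N_p$ depends only on $x_1,\dots,x_{p-1}$, we have $\mathbf E\exp\sum_p\phi(N_p,x_p)\le F^m$. Markov's inequality completes the proof. ∎

### 4.2 The exact exponent of sample eigenspaces

We begin in the plane, with an orthonormal basis $v,v'$ and the pair $e,f$ from (4). Put

$$Z(x)=\langle x,e\rangle\langle x,f\rangle,\qquad \sigma(x)=\big(\langle x,e\rangle^2-\langle x,f\rangle^2,\;2Z(x)\big).$$

On the unit circle, $\sigma$ doubles angles. The second moment matrix of a law on the circle is an affine function of the mean of $\sigma$. When this mean is nonzero, its direction is the image under $\sigma$ of the leading eigenvector.

The matrix $\mathrm{diag}(a,b)/(a+b)$ corresponds to the mean $\rho(\cos2\theta,\sin2\theta)$. Consider the chord of the unit circle through this point with direction $(\sin\omega,\cos\omega)$. Its half-length is $(1-\rho^2\cos^2(2\theta+\omega))^{1/2}$. If we parametrize it affinely by $[-1,1]$, the point sits at $\pi_\omega$, and the line meets the horizontal axis at $\chi_\omega<\pi_\omega$.

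**Lemma 4.2.** *There is $\gamma\ge0$, depending only on $a,b,\theta$, such that $\mathbf E\,e^{-\gamma Z}\le e^{-J}$ for every law on the unit disc whose second moment matrix is $\mathrm{diag}(a',b')$ with $a'\ge a$ and $b'\le b$.*

*Proof.* These laws form a convex, weakly compact set. The maximum of $\mathbf E\,e^{-\gamma Z}$ over this set is continuous in $\gamma$. It tends to infinity with $\gamma$, because $Z(v')<0$. By Sion's minimax theorem, it therefore suffices to prove $\inf_{\gamma\ge0}\mathbf E\,e^{-\gamma Z}\le e^{-J}$ for each law separately.

Replace $x$ by $x/\|x\|$ with probability $\|x\|^2$, and by $0$ otherwise. This preserves second moments and, by convexity, does not decrease $\mathbf E\,e^{-\gamma Z}$. Let $\nu_0$ be the resulting measure on the circle, and define a probability measure $\nu$ by

$$(a+b)\,\nu=\frac a{a'}\,\nu_0+\Big(b-\frac{ab'}{a'}\Big)\delta_{v'} .$$

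Its second moment matrix is $\mathrm{diag}(a,b)/(a+b)$, and

$$1-\mathbf E\,e^{-\gamma Z}\ge\int(1-e^{-\gamma Z})\,d\nu_0\ge\frac{a'}a(a+b)\big(1-\mathbf E_\nu e^{-\gamma Z}\big).$$

It remains to prove $\inf_\gamma\mathbf E_\nu e^{-\gamma Z}\le e^{-J_0}$.

This infimum is either zero or equal to $e^{-\mathrm{KL}(Q\|\nu)}$ for a law $Q$ with $\mathbf E_QZ=0$. Indeed, $\mathbf E_\nu Z>0$, so we may take the exponential tilt at the minimizer if $\nu(Z<0)>0$, and $\nu$ conditioned on $Z=0$ otherwise. The means of $\sigma$ under $\nu$ and $Q$ lie on one of the chords above, at $\pi_\omega$ and $\chi_\omega$.

Choose orthonormal coordinates in which the endpoints of this chord are the images of $(\alpha',\pm\beta')$, with $\alpha',\beta'>0$. Write $x=(\alpha'\xi,\beta'z)$. Under both laws, $\xi^2$ and $z^2$ have mean one, while $\mathbf E_\nu\xi z=\pi_\omega$ and $\mathbf E_Q\xi z=\chi_\omega$.

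For an arbitrary $\tau>0$, let $M_0=\alpha'^2M(\xi,z)+\beta'^2M(z,\xi)$, and define $W_0$ likewise. Lemma 3.2 with $X=1/M_0$ gives $\log M_0\ge W_0-1$ on the circle. By the variational formula for relative entropy,

$$
\mathrm{KL}(Q\|\nu)\ge\mathbf E_Q\log M_0-\log\mathbf E_\nu M_0\ge-\tau\chi_\omega-\log(\cosh\tau-\pi_\omega\sinh\tau).
$$

Since $\chi_\omega<\pi_\omega$, the supremum over $\tau>0$ is $\mathrm{kl}(\chi_\omega,\pi_\omega)\ge J_0$. ∎

**Proof of Theorem 4.1.** *Upper bound.* For any pair (4), the vector $(\langle x,v\rangle,\langle x,v'\rangle)$ satisfies the assumptions of Lemma 4.2. Let $\mathcal N$ be the convex hull of the matrices $-\frac\gamma2(ef^\top+fe^\top)$ over all pairs, and let $\phi(N,x)=x^\top Nx$. By convexity, $\mathbf E\,e^{\phi(N,x)}\le e^{-J}$ on $\mathcal N$. By Lemma 3.1, the event $\ell_d\ge t$ implies $\max_N\sum_p\phi(N,x_p)\ge0$. Lemma 4.1, with $D=2\gamma$ and $L=1$, gives the bound.

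*Lower bound.* Take a minimizer $\omega$ in (3), and let $x_\pm$ be planar unit vectors whose images are the endpoints $\pm1$ of its chord. Put mass $(a+b)(1\pm\pi_\omega)/2$ on $x_\pm$, mass $a$ on each of $d-1$ orthonormal vectors orthogonal to the plane, and the remaining mass on the origin. After multiplication by a fair sign, this distribution lies in $\mathcal P_d$.

Label a sample $+$ or $-$ if it lies on the line of $x_+$ or $x_-$ and is nonzero, and label it $0$ otherwise. The law

$$Q_0=e^J(1-a-b),\qquad Q_\pm=e^{J-J_0}(a+b)(1\pm\chi_\omega)/2$$

has relative entropy exactly $J$ with respect to the law of the label. Consider the counts

$$m_0=\lfloor mQ_0\rfloor,\qquad m_+=\max\{0,\lceil mQ_+\rceil-1\},\qquad m_-=m-m_0-m_+ .$$

They differ from $mQ$ by at most two. By the method of types, they occur with probability at least $(m+1)^{-K}e^{-mJ}$.

On this event, the mean of $\sigma$ over the samples labeled $\pm$ lies either strictly below the horizontal axis or at an endpoint of the chord on that axis. So the planar block of $\widetilde C$ has a simple leading eigenvalue, whose eigenvector makes an angle of at least $\theta$ with $v$. At most $d$ eigenvalues of $\widetilde C$ exceed the smaller planar eigenvalue. This eigenvector therefore lies in $\mathrm{span}(\widetilde u_1,\dots,\widetilde u_d)$, and $\ell_d\ge t$. ∎

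### 4.3 Arbitrary pairs of eigenvectors

**Proof of Theorem 4.2.** We start from the identity behind Lemma 3.1 of [11],

$$(\widetilde\lambda_i-\lambda_j)\langle\widetilde u_i,u_j\rangle=\widetilde u_i^\top(\widetilde C-C)u_j .$$

Put $g=t(a-b)/2$. If $|\langle\widetilde u_i,u_j\rangle|\ge t$, then either $\|(\widetilde C-C)u_j\|\ge g$ or $\widetilde\lambda_i\le(a+b)/2$.

For the first event, apply Lemma 4.1 to $\phi(y,x)=\gamma\,y^\top(xx^\top-C)u_j$ on the ball $\|y\|\le1$. The variable $\langle x,y\rangle\langle x,u_j\rangle$ is bounded by one and has second moment at most $b$. Bennett's estimate gives $F=\exp(b(e^\gamma-1-\gamma))$. With $\gamma=\log(1+g/b)$, the exponent is

$$(b+g)\log(1+g/b)-g\ge\tfrac g2\log(1+g/b)\ge H/8 .$$

On the second event, some unit vector $y\in\mathrm{span}(u_1,\dots,u_i)$ has $y^\top\widetilde Cy\le(a+b)/2$. Apply Lemma 4.1 to $\phi(N,x)=-\gamma\,x^\top Nx$, over positive semidefinite matrices of trace one supported on that span. Since $x^\top Nx\in[0,1]$ has mean at least $a$, we may take $F=\exp(-a\gamma+a\gamma^2/2)$. With $\gamma=(a-b)/(2a)$, the exponent is $(a-b)^2/(8a)\ge H/8$.

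This proves the probability bound. Comparing it with the example of Theorem 4.1 for $n=2$ gives $J\ge H/8$.

For the reverse inequality, let $a+b\le1/2$. First,

$$J\le I\le2\Delta(\pi/4)\le2(a-b)^2/a. \tag{8}$$

It remains to bound $J$ by a multiple of $t(a-b)\log(1+s)$, where $s=t(a-b)/b$. Jensen's inequality gives $J\le(a+b)J_0\le2aJ_0$. There are three cases.

- If $s\le1$, use $J_0\le\frac12\sinh^2\tau$, which gives $J\le t(a-b)s$.
- If $s>1$ and $\theta\ge\pi/8$, then (8) suffices.
- If $s>1$ and $\theta<\pi/8$, then $a>2b$ and $b/a<t$. Choose $\omega=\pi/4-2\theta$, so that $\pi_\omega=\rho/\sqrt{2-\rho^2}$ and $\chi_\omega=\pi_\omega\tan\omega$. Then $b/(2a)\le1-\pi_\omega\le8b/a$ and $\pi_\omega-\chi_\omega\le4\theta\le5t$. Consequently,
$$J_0\le\frac{1-\chi_\omega}2\log\frac{1-\chi_\omega}{1-\pi_\omega}\le7t\log(1+20s),$$
and the claim follows from $a\le2(a-b)$. ∎

## 5 Principal component estimation

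We now allow any estimator of $u_1$, and prove the two halves of Theorem 5.1 in turn.

### 5.1 A lower bound for every estimator

Fix orthonormal vectors $e,q$, and take $\alpha,\beta$ as in (5). Under $P_\pm$, the sample is $0$ with probability $1-a-b$. For each $\zeta\in\{-1,1\}$, it is a fair sign times $\alpha e+\zeta\beta q$ with probability

$$(a+b)\frac{e^{\pm\zeta\tau}}{2\cosh\tau}.$$

By (5), the covariance has nonzero eigenvalues $a,b$ and leading eigenvector $\cos\theta\,e\pm\sin\theta\,q$. These two lines make an angle of $2\theta$, so every estimate is at least $\theta$ away from one of them. The two failure probabilities therefore sum to at least $\sum\min\{P_+^m,P_-^m\}$.

The measure $\sqrt{P_+P_-}$ has mass $1-\Delta(\theta)=e^{-I}$. Let $Q$ be its normalization, and let $S_m=\sum_p\zeta_p$, with $\zeta_p=0$ when $x_p=0$. Then

$$\sum\min\{P_+^m,P_-^m\}=e^{-mI}\,\mathbf E_Q\,e^{-\tau|S_m|}\ge e^{-mI-\tau}\,Q^m(|S_m|\le1).$$

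Given the number of nonzero samples, $S_m$ is a simple random walk with at most $m$ steps. The bound $\binom{2k}k\ge4^k/(2\sqrt k)$ then gives $Q^m(|S_m|\le1)\ge1/\sqrt{2m}$. Since $e^\tau\le\sqrt{a/b}$, one of the two failure probabilities is at least $\sqrt{b/(8am)}\,e^{-mI}$. ∎

### 5.2 An estimator that attains it

We build the estimator from tests, in the tradition of Le Cam and Birgé [2]. Choose $D\ge1+\sqrt{a/b}$ and $0<\mu\le\sqrt{b/a}$ so that claim 3 of Theorem 3.1 holds for all angles in $[\theta,\pi/4]$. For a unit vector $v$, let $\mathcal N(v)$ be the compact convex set of symmetric matrices satisfying

$$\|N\|_F\le D,\qquad N\succeq(\mu-1)\mathrm{Id},\qquad\operatorname{tr}(NS)\le-\Delta(\theta)\ \text{ for all }S\in\mathcal C(v).$$

For every unit vector $v'\perp v$, this set contains

$$
N=(\sqrt{b/a}-1)\,vv^\top+(\sqrt{a/b}-1)\,v'v'^\top, \tag{9}
$$

because here $\operatorname{tr}(NS)\le-(\sqrt a-\sqrt b)^2\le-\Delta(\theta)$. Define

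$$T(v)=\max_{N\in\mathcal N(v)}\sum_{p=1}^m\log(1+x_p^\top Nx_p),\qquad U=\{v:\|v\|=1,\ T(v)\le-1,\ \langle v,\widetilde u_1\rangle\ge0\}.$$

The function $T$ is even. It is also continuous, since $\mathcal N(Ov)=O\mathcal N(v)O^\top$ for orthogonal $O$. Hence $U$ is compact.

**The estimator $\widehat u$ is the direction of the point of $\operatorname{conv}U$ nearest to the origin.** If $U$ is empty, we set $\widehat u=\widetilde u_1$.

*Step 1: the truth is rarely rejected.* For $N\in\mathcal N(u_1)$ we have $\mathbf E(1+x^\top Nx)\le e^{-I}$. Lemma 4.1 with $\phi(N,x)=\log(1+x^\top Nx)$ gives

$$
\mathbf P\big(T(u_1)>-1\big)\le\exp\big(-mI+2D\sqrt m/\mu+1\big). \tag{10}
$$

*Step 2: every $v\in U$ makes an angle below $\pi/4$ with $\widetilde u_1$.* For the matrix (9), concavity of the logarithm gives

$$\log(1+x^\top Nx)\ge\tfrac12\log(a/b)\,\big(\langle x,v'\rangle^2-\langle x,v\rangle^2\big).$$

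So $v^\top\widetilde Cv>v'^\top\widetilde Cv'$ for every unit vector $v'\perp v$. Write $v=\cos\varphi\,\widetilde u_1+\sin\varphi\,y$, with $\varphi\in[0,\pi/2]$ and a unit vector $y\perp\widetilde u_1$. Taking $v'=\sin\varphi\,\widetilde u_1-\cos\varphi\,y$ yields

$$\cos2\varphi\,(\widetilde\lambda_1-y^\top\widetilde Cy)>0,$$

and therefore $\varphi<\pi/4$.

*Step 3: every $v\in U$ makes an angle below $\theta$ with $\widehat u$.* By Step 2, the nearest point of $\operatorname{conv}U$ is $\cos\theta'\,\widehat u$ for some $\theta'<\pi/4$. Its optimality implies $\langle v,\widehat u\rangle\ge\cos\theta'$ for all $v\in U$. The point is a finite convex combination $\sum_kw_kv_k$ of elements of $U$, and equality must hold for each $v_k$ with positive weight.

Suppose that $\theta'\ge\theta$. Then $v_k=\cos\theta'\,\widehat u+\sin\theta'\,q_k$, with unit vectors $q_k\perp\widehat u$ and $\sum_kw_kq_k=0$. Theorem 3.1 at the angle $\theta'$ provides matrices $N_k$. They belong to $\mathcal N(v_k)$, because $\Delta(\theta')\ge\Delta(\theta)$. Hence

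$$-1\ge\sum_kw_kT(v_k)\ge\sum_{p=1}^m\sum_kw_k\log(1+x_p^\top N_kx_p)\ge0,$$

a contradiction. Thus $\theta'<\theta$.

Outside the event in (10), one of $\pm u_1$ belongs to $U$, and so $\angle(\widehat u,u_1)<\theta$. This completes the proof of Theorem 5.1. ∎

### 5.3 The cost of using the sample eigenvector

**Proof of Corollary 5.1.** For the first claim, put $g=\rho\cos2\theta/(1-\rho^2\cos^22\theta)^{1/2}$. At $\omega=0$, the derivatives of $\chi_\omega$ and $\pi_\omega$ are $g$ and $g(1-\pi_0^2)$. The corresponding partial derivatives of $\mathrm{kl}$ are $-\tau$ and $\pi_0/(1-\pi_0^2)$. Therefore

$$\frac{d}{d\omega}\mathrm{kl}(\chi_\omega,\pi_\omega)\Big|_{\omega=0}=g\,(\tanh\tau-\tau).$$

This is negative when $\theta<\pi/4$, so $J<I$. When $\theta=\pi/4$, Step 2 shows that (10) also bounds the failure probability of $\widetilde u_1$. The lower bound of Theorem 4.1 then gives $J\ge I$.

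For the second claim, the definitions give $|\pi_\omega|\le\rho$ and

$$\frac{(\pi_\omega-\chi_\omega)^2}{1-\pi_\omega^2}=\frac{\sinh^2\tau}{\cos^2\omega}.$$

As $\theta\to0$ we have $J_0\to0$, so $\pi_\omega-\chi_\omega\to0$ at the minimizer, by Pinsker's inequality. A second-order expansion of $\mathrm{kl}$ gives $J_0\ge(\frac12-o(1))\sinh^2\tau$, while $J_0\le\log\cosh\tau\le\frac12\sinh^2\tau$. Finally, $\Gamma(y)\sim(a+b)y$ as $y\to0$.

For the third claim, $\sinh\tau=(1-b/a)^{3/2}\ge(3/4)^{3/2}$. So $I\ge\Delta(\theta)$ is at least an absolute multiple of $a$, whereas Theorem 4.2 gives $J\le c_1\sqrt{ab}\,\log(1+\sqrt{a/b})$. ∎

## 6 Conclusions

For distributions supported in a ball, the exponential bound of [11] can be improved as far as the exponent $J$ for the principal eigenspaces of the sample covariance. For arbitrary estimators of the leading eigenvector, it can be improved as far as $I$. Neither exponent can be exceeded, and in both cases the worst distributions are essentially planar.

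Two questions remain. The first is computational: our estimator depends on $a$, $b$ and $\theta$, and we do not know whether it can be computed in polynomial time. The second is to find the best exponent over all estimators for eigenspaces of dimension $d>1$, and for angles above $\pi/4$. Theorem 3.1 does not cover these cases.
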